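# Optimal estimation of the tail index of doubly truncated data with a random threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haouas, Necir, Meraghni and Brahimi (2016) estimated the tail index of right-truncated data by a Lynden-Bell integral above a random threshold. We consider observations that are recorded only when they fall in a random interval, whose law is arbitrary. The number of exceedances then no longer measures the information on the tail. We identify the quantity that replaces it and prove that it gives the minimax error, up to constants, for every sample size and every truncation law, over Hall–Welsh classes with a one-sided smoothness condition. A Hill-type estimator attains this error. We also obtain a necessary and sufficient condition for consistency, the exact order of the cost of an unknown second-order parameter, and asymptotic normality.

## 1. Introduction

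Let $\mathbf X\ge1$ be a heavy-tailed random variable with distribution function (df) $\mathbf F$ and tail index $\gamma_1$, and let $[\mathbf U,\mathbf V]$ be an independent random interval. Out of $N$ independent copies of $(\mathbf X,\mathbf U,\mathbf V)$, only those with $\mathbf U\le\mathbf X\le\mathbf V$ are recorded. We denote them by $(X_i,U_i,V_i)$, $1\le i\le n$, and argue conditionally on $n$. Double truncation occurs, for instance, with luminosities measured between two detection limits, and with durations registered only if they end between two dates. Right truncation is the case $\mathbf U\equiv1$.

Put $Z_i:=\log X_i$ and call $W_i:=[\log(U_i\vee1),\log V_i]$ the *window*. The pairs $(Z_i,W_i)$ are independent, $W_i$ has some law $G$, and given $W_i$, the variable $Z_i$ is distributed as $\log\mathbf X$ conditioned to lie in $W_i$. We take this as our model and let $G$ be **any** law on the subintervals of $[0,\infty)$ of positive, possibly infinite, length. This only adds limits in total variation to the original model. Indeed, if $p(W):=\mathbf P(\log\mathbf X\in W)$, a latent window law proportional to $\mathbf 1(p(W)\ge\epsilon)G(dW)/p(W)$ yields an observed window law that tends to $G$ as $\epsilon\to0$.

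Fix $L\ge2$. For $\beta\in[1/L,L]$, let $\mathcal F_\beta$ be the class of df's with a density proportional to $x^{-\alpha-1}e^{h(\log x)}$ on $[1,\infty)$, where $\alpha=1/\gamma_1\in[1/L,L]$ and

$$|h(z)|\le Le^{-\beta z},\qquad z\ge0,\tag{1.1}$$

$$z\mapsto h(z)-Lz\ \text{ is nonincreasing}.\tag{1.2}$$

Condition (1.1) is the second-order condition of Hall and Welsh (1984). Condition (1.2) holds if $h'\le L$, and also if the density is nonincreasing and $L\ge\alpha+1$. The Burr, Fréchet, generalized Pareto and Student laws, restricted to $[1,\infty)$, belong to such classes. The restriction is harmless, since discarding the data below a fixed level leaves a truncated sample.

Under right truncation, with a truncating variable of tail index $\gamma_2$, the first estimator of $\gamma_1$ is due to Gardes and Stupfler (2015). Worms and Worms (2016) used a Lynden-Bell integral above a deterministic threshold. Random thresholds were treated by Benchaira et al. (2016) for Woodroofe's estimator and by Haouas et al. (2016) for Lynden-Bell's. These three papers prove asymptotic normality for $\gamma_1<\gamma_2$. Mancer et al. (2021) considered a parametric truncation law. For complete data the optimal rates are known, both when $\beta$ is given (Hall and Welsh, 1984; Drees, 2001) and when it is not (Carpentier and Kim, 2015; Boucheron and Thomas, 2015).

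We know of no corresponding theory for two-sided random truncation, and the two obvious approaches run into difficulties. The analogue of the Lynden-Bell estimator (Efron and Petrosian, 1999) exists and is unique only if the windows link all the observations together (Xiao and Hudgens, 2019). This fails as soon as the largest observation is alone in its window. Fitting a Pareto law inside each window can be misleading. A density proportional to $x^{-\alpha-1}\lfloor x\rfloor^{-\theta}$, $\theta>0$, is decreasing and satisfies (1.1) with $\beta=1$. It is exactly Pareto with exponent $\alpha$ on each $[j,j+1)$, but its tail exponent is $\alpha+\theta$. What can be learned therefore depends on how the windows overlap.

The following quantity captures this dependence. For $\delta>0$ set

$$\mathcal M(\beta,\delta):=\{g\text{ nondecreasing on }[0,\infty):\ |g(z)-z|\le e^{-\beta z}/\delta\ \text{ for all }z\},$$

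$$J(\alpha,\beta,\delta):=\inf_{g\in\mathcal M(\beta,\delta)}\int\operatorname{Var}_\alpha(g\mid W)\,G(dW),$$

where $\operatorname{Var}_\alpha(g\mid W)$ is the variance of $g$ under the density proportional to $e^{-\alpha z}$ on $W$. One may think of $nJ$ as the effective number of exceedances of the level $\delta^{-1/\beta}$. For real $m>0$ define

$$r_m(\alpha,\beta):=1\wedge\inf\{\delta>0:\ m\delta^2J(\alpha,\beta,\delta)\ge1\}.\tag{1.3}$$

We shall prove that $r_n$ is the optimal error.

Our estimator starts from an integration by parts. If $Z$ has a density proportional to $e^{-\alpha z}$ on an interval and $\omega(z)e^{-\alpha z}$ vanishes at both ends, then $\mathbf E\omega(Z)=\gamma_1\mathbf E\omega'(Z)$. For complete data and $\omega(z)=(z-t)_+$, the empirical version of this identity is the estimator of Hill (1975). We use one function $\omega_i$ for each observation and choose these functions jointly, so that the biases of overlapping windows cancel.

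First cut each window $[u,v]$ of length at least $2$ at the points $u+j\le v-1$, $j=1,2,\dots$. The resulting *pieces* have lengths in $[1,2)$. A shorter window is a single piece. Let $B_i$ be the piece of $W_i$ that contains $Z_i$, and let $\mathcal B:=\sigma(B_1,\dots,B_n)$. Write $\langle\cdot\rangle_i$, $\operatorname{var}_i$ and $\operatorname{cov}_i$ for the mean, variance and covariance under the uniform law on $B_i$. Let $\widehat g$ attain

$$\widehat J(\beta,\delta):=\min_{g\in\mathcal M(\beta,\delta)}\sum_{i=1}^n\operatorname{var}_i(g),$$

and put $\omega_i(z):=\int_{\inf B_i}^z(\langle\widehat g\rangle_i-\widehat g(s))\,ds$ for $z\in B_i$. By strict convexity of the variance, the $\omega_i$ do not depend on the choice of minimizer. The estimator is

$$\widehat\gamma_1(\beta,\delta):=\frac{\sum_{i=1}^n\omega_i(Z_i)}{\sum_{i=1}^n\omega_i'(Z_i)},\tag{1.4}$$

with the convention that its reciprocal is projected onto $[1/L,L]$, and that it equals $1$ if the numerator vanishes. We shall see that $\omega_i\equiv0$ when $B_i$ lies below the threshold

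$$t(\beta,\delta):=\max\{0,\beta^{-1}\log(\beta/\delta)\}.$$

The threshold is selected by the sample analogue of (1.3),

$$\widehat\delta(\beta,y):=1\wedge\inf\{\delta>0:\ \delta^2\widehat J(\beta,\delta)\ge y\},\qquad y\ge1,$$

and we write $\widehat\gamma_1:=\widehat\gamma_1(\beta,\widehat\delta(\beta,1))$.

Several ingredients come from elsewhere. Weights that vanish at a boundary are used in score matching (Hyvärinen, 2007; Liu et al., 2022). Deriving weights from a least favourable direction is the method of Donoho and Liu (1991) and Donoho (1994), although their results for convex models do not apply here. The quantity $J$ resembles the effective conductances that govern pairwise comparisons (Hendrickx et al., 2019). For adaptation we use the method of Lepski (1990) and the Fano argument of Carpentier and Kim (2015). The main new steps are a bias bound that survives arbitrarily narrow windows (Lemmas 4.1 and 4.2) and a comparison of $\widehat J$ with its population version that needs no assumption on $G$ (Lemma 4.4).

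Section 2 states the results, Section 3 evaluates the rate for three sampling schemes, and Section 4 contains the proofs.

## 2. Main results

Theorem 2.1 identifies the optimal error, and Corollary 2.2 says when it tends to zero. Theorem 2.3 deals with an unknown $\beta$, and Theorem 2.4 gives the limit law. The positive constants $c$ and $C$ depend **only on $L$**, and in particular not on $n$ or $G$.

**Theorem 2.1.** *Let $n\ge1$, let $\beta\in[1/L,L]$ and let $G$ be arbitrary.*

*(i) For every $\mathbf F\in\mathcal F_\beta$ and $\lambda\ge1$,*
$$\mathbf P\big(|\widehat\gamma_1-\gamma_1|>C\lambda\,r_n(\alpha,\beta)\big)\le5e^{-\lambda^2}.$$

*(ii) Let $\alpha_0\in[1/L,L-1]$ and let $T$ be any estimator, possibly depending on $G$, $\beta$ and $\alpha_0$. There exists $\mathbf F\in\mathcal F_\beta$, with a decreasing density and $0\le\alpha-\alpha_0\le r_n(\alpha_0,\beta)$, such that*
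$$\mathbf P\big(|T-\gamma_1|\ge c\,r_n(\alpha,\beta)\big)\ge1/4.$$

Let $O$ be the open set of points that are interior to the window with positive probability.

**Corollary 2.2.** *For fixed $G$, a uniformly consistent estimator of $\gamma_1$ on $\mathcal F_\beta$ exists if and only if $\sup\,(v-u)e^{\beta u}=\infty$, where the supremum runs over the connected components $(u,v)$ of $O$.*

Thus $\gamma_1$ may be estimable even when $O$ has infinitely many components, in which case no tail of $\mathbf F$ is identifiable.

Suppose now that $\beta$ is only known to lie in $[\beta_-,\beta_+]\subset[1/L,L]$. Put

$$\Lambda_n(\alpha):=\log\Big(e+\log\frac{r_n(\alpha,\beta_-)}{r_n(\alpha,\beta_+)}\Big),\qquad\rho_n(\alpha,\beta):=r_{n/\Lambda_n(\alpha)}(\alpha,\beta).$$

One always has $1\le\Lambda_n\le C+\log\log(n+2)$. For every truncation law, not knowing $\beta$ amounts to dividing the sample size by $\Lambda_n$.

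**Theorem 2.3.** *Let $n\ge1$.*

*(i) For each $y\ge1$ there is an estimator $\widetilde\gamma_1$, depending only on the data and on $(L,\beta_-,\beta_+,y)$, such that for all $G$, all $\beta\in[\beta_-,\beta_+]$ and all $\mathbf F\in\mathcal F_\beta$,*
$$\mathbf P\big(|\widetilde\gamma_1-\gamma_1|>C\sqrt y\,\rho_n(\alpha,\beta)\big)\le8e^{-y}.$$

*(ii) For every $G$, every $\alpha_0\in[1/L,L-1]$ and every estimator $T$, there exist $\beta\in[\beta_-,\beta_+]$ and $\mathbf F\in\mathcal F_\beta$, with $0\le\alpha-\alpha_0\le\rho_n(\alpha_0,\beta)$, such that*
$$\mathbf P\big(|T-\gamma_1|\ge c\,\rho_n(\alpha,\beta)\big)\ge1/4.$$

**Theorem 2.4.** *Let $\mathbf F\in\mathcal F_\beta$ with $1/L<\alpha<L$. Let $\delta_n\in(0,1]$ be $\mathcal B$-measurable and satisfy, in probability, $\widehat J(\beta,\delta_n)\to\infty$ and $\delta_n^2\widehat J(\beta,\lambda\delta_n)\to0$ for every $\lambda\ge1$. Write $\overline\gamma_1:=\widehat\gamma_1(\beta,\delta_n)$. Then*

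$$\frac{\overline\gamma_1-\gamma_1}{\widehat\sigma}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,1),\qquad\text{where }\ \widehat\sigma:=\frac{\overline\gamma_1\big\{\sum_i(\overline\gamma_1\omega_i'(Z_i)-\omega_i(Z_i))^2\big\}^{1/2}}{\sum_i\omega_i(Z_i)}.$$

## 3. Study of three sampling schemes

Consider the following laws for the observed interval $[U,V]$.

* **(a) Right truncation.** $U=1$ and $\mathbf P(V>v)\asymp v^{-1/\gamma_2}$. Put $a:=1/\gamma_1+1/\gamma_2$.
* **(b) Interval sampling.** $V=U+1$, and $U$ has a density of order $u^{-a-1}$ on $[1,\infty)$.
* **(c) Adjacent periods.** $[U,V]=[j,\,j+1+j^{-s}/2]$ with probability of order $j^{-a-1}$, $j\ge1$. Here $s\ge0$, and $s=\infty$ means $[U,V]=[j,j+1]$.

In all three schemes $\mathbf P(X>x)\asymp x^{-a}$, so the numbers of exceedances have the same order. The optimal errors do not.

**Proposition 3.1.** *With $x=\delta^{-1/\beta}\to\infty$ and $n\to\infty$, the exact orders are as follows.*

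| Scheme | $J(\alpha,\beta,\delta)$ | $r_n(\alpha,\beta)$ |
|---|---|---|
| (a) | $x^{-a}$ | $n^{-\beta/(2\beta+a)}$ |
| (b) | $x^{-a-2}$ | $n^{-\beta/(2\beta+a+2)}$ |
| (c) | $x^{-a-2-s}+\mathbf 1(\beta>1)\,x^{-(a+2)\beta/(\beta-1)}$ | $\min\{n^{-\beta/(2\beta+a+2+s)},\ n^{-(\beta-1)_+/(2\beta+a)}\}$ |

Scheme (a) is the setting of Haouas et al. (2016), whose second-order parameter corresponds to $-\beta\gamma_1$. There $nJ$ has the order of the usual number $k$ of top observations, and neither $\gamma_1<\gamma_2$ nor their additional condition on $k$ is needed for (1.4). In scheme (b), $k$ exceedances of the level $x$ are worth only $k/x^2$.

Scheme (c) has two regimes. If $s(\beta-1)<a+2$, the information passes through the overlaps, although for $s>0$ these hold a vanishing fraction of the exceedances. If $s(\beta-1)>a+2$, it comes from the interiors of windows much further out. Without overlap, consistent estimation is possible exactly when $\beta>1$.

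In (a), (b), and (c) with $s<\infty$, we have $\Lambda_n\sim\log\log n$ whenever $\beta_-<\beta_+$. In these schemes, Lemmas 4.3 and 4.4 show that Theorem 2.4 applies to every deterministic $\delta_n=o(r_n)$ with $nJ(\alpha,\beta,\delta_n)\to\infty$.

## 4. Proofs

### 4.1. Preliminary results

Given $(\beta,\delta)$, write $t:=t(\beta,\delta)$, $\tau(z):=e^{-\beta z}/\delta$ and $\iota(z):=z$. The convex function $z+\tau(z)$ attains its minimum over $[0,\infty)$ at $t$, and $\tau(t)\le1/\beta$. Hence $\mathcal M=\mathcal M(\beta,\delta)$ consists of the nondecreasing functions lying between the two continuous nondecreasing envelopes

$$e_-(z):=z-\tau(z),\qquad e_+(z):=\inf_{s\ge z}(s+\tau(s))=(z\vee t)+\tau(z\vee t).$$

Replacing $g\in\mathcal M$ by $g\vee e_+(0)$ increases no variance and makes $g$ constant on $[0,t]$. So all infima may be taken over the convex set $\mathcal M^\circ$ of functions in $\mathcal M$ that are constant on $[0,t]$. These satisfy

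$$0\le g(z')-g(z)\le z'-z+2L,\qquad z\le z'.\tag{4.1}$$

Their variances on windows and on pieces are therefore at most $C$. By Helly's theorem and dominated convergence the infima are attained. We always take minimizers in $\mathcal M^\circ$.

Both $J$ and $\widehat J$ are nondecreasing in $\beta$ and in $\delta$. They are continuous in $(\beta,\delta)$, because clipping $g$ between the envelopes of another pair $(\beta',\delta')$ moves it by at most $\sup|\tau-\tau'|$, where $\tau'$ is the tolerance of that pair. Thus $r_m$ and $\widehat\delta$ are positive, and they are continuous and nonincreasing in $\beta$. Moreover $mr_m^2J(\alpha,\beta,r_m)\le1$, with equality if $r_m<1$, and $\widehat\delta^{\,2}\widehat J(\beta,\widehat\delta)=y$ if $\widehat\delta=\widehat\delta(\beta,y)<1$. For $y\ge1$,

$$r_m\le r_{m/y}\le\sqrt y\,r_m,\qquad\widehat\delta(\beta,1)\le\widehat\delta(\beta,y)\le\sqrt y\,\widehat\delta(\beta,1).\tag{4.2}$$

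Given $\mathcal B$, the $Z_i$ are independent, with densities proportional to $e^{-\alpha z+h(z)}$ on $B_i$. These densities lie within constant factors of the uniform ones. We often use the fact that $dP\le C\,dQ$ implies $\operatorname{Var}_P\le C\operatorname{Var}_Q$.

Put $\mathcal E(g,\varphi):=\sum_i\operatorname{cov}_i(g,\varphi)$ and $S:=\mathcal E(\widehat g,\iota)$. Call $B_i$ *active* if $\operatorname{var}_i(\widehat g)>0$. An active piece meets $(t,\infty)$, so it lies in $[t-2,\infty)$.

**Lemma 4.1.** *We have $S\ge\widehat J(\beta,\delta)$. If $\varphi$ is measurable and $|\varphi(z)|\le\tau(z\vee t)$ for $z\ge t-2$, then $|\mathcal E(\widehat g,\varphi)|\le S$.*

*Proof.* We first show that $\widehat g$ remains a minimizer when monotonicity is dropped. Let $g$ be measurable with $e_-\le g\le e_+$, and let $[0,R)$ contain all the pieces. Put $Q(z):=\int_0^zg$. Let $\check Q$ be the greatest convex minorant of $Q$ on $[0,R]$, and $g^\uparrow$ its right derivative. The min–max formula of isotonic regression (see Robertson et al., 1988) reads

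$$g^\uparrow(z)=\inf_{v>z}\ \sup_{u\le z}\frac{Q(v)-Q(u)}{v-u}.$$

It gives $e_-\le g^\uparrow\le e_+$. Extended by $e_+$ on $[R,\infty)$, the function $g^\uparrow$ belongs to $\mathcal M$.

The difference $H:=Q-\check Q$ is nonnegative, and $g^\uparrow$ is locally constant on $\{H>0\}$. For $B_i=[u,v]$ and $\phi:=g^\uparrow-\langle g^\uparrow\rangle_i$, integration by parts gives

$$\int_u^v\phi\,(g-g^\uparrow)=\phi(v-)H(v)-\phi(u+)H(u)\ge0,$$

since $\phi(u+)\le0\le\phi(v-)$. Hence $\operatorname{cov}_i(g^\uparrow,g)\ge\operatorname{var}_i(g^\uparrow)$, and so $\operatorname{var}_i(g^\uparrow)\le\operatorname{var}_i(g)$ for every $i$.

Thus $\widehat g$ minimizes $\mathcal E(g,g)$ over the convex set $\{e_-\le g\le e_+\}$. Consequently $\mathcal E(\widehat g,g)\ge\widehat J\ge0$ on this set. The set contains $\iota$ and $\iota\pm\varphi\mathbf 1_{[t-2,\infty)}$, and inactive pieces contribute nothing. Both assertions follow. ∎

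**Lemma 4.2.** *There is $C_0\ge L$ such that, for $\mathbf F\in\mathcal F_\beta$, $\delta\le1$ and $y>0$,*

$$\mathbf P\Big(|\widehat\gamma_1(\beta,\delta)-\gamma_1|>C_0\max\big\{\delta,(y/\widehat J(\beta,\delta))^{1/2}\big\}\ \Big|\ \mathcal B\Big)\le3e^{-y}.$$

*Since the statement is conditional, $\beta$, $\delta$ and $y$ may be $\mathcal B$-measurable.*

*Proof.* Only active pieces matter. Put $\psi_i:=\omega_i'-\alpha\omega_i$, $b_i:=\mathbf E[\psi_i(Z_i)\mid\mathcal B]$ and $D:=\sum_i\omega_i(Z_i)$. Before projection, the reciprocal of (1.4) equals $\alpha+\sum_i\psi_i(Z_i)/D$.

The function $\omega_i$ is concave and vanishes at both ends of $B_i$. Hence $\omega_i\ge0$ and

$$s_i:=\operatorname{cov}_i(\widehat g,\iota)=\langle\omega_i\rangle_i,\qquad|B_i|\,\langle|\omega_i'|\rangle_i=2\max\omega_i\le4s_i.\tag{4.3}$$

*The bias.* Let $q:=e^h-1$. By (1.1), $|q(z)|\le C\delta\,\tau(z\vee t)\le C\delta$ for $z\ge t-2$. With $c_i:=\operatorname{cov}_i(\widehat g,q)$, Lemma 4.1 gives

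$$\Big|\sum_ic_i\Big|\le C\delta S.\tag{4.4}$$

By (1.2), $Le^L\iota-q$ is nondecreasing. Two nondecreasing functions have a nonnegative covariance, so $c_i\le Le^Ls_i$. Therefore $|c_i|\le2Le^Ls_i-c_i$, and (4.4) yields

$$\sum_i|c_i|\le CS.\tag{4.5}$$

Let $\kappa_i(z):=e^{-\alpha z}/\langle e^{-\alpha\iota}\rangle_i$ and $q_i:=\langle\kappa_iq\rangle_i$. Then $|\kappa_i-1|\le C|B_i|$ on $B_i$, $|q_i|\le C\delta$ and $1+q_i\ge e^{-L}$. Since $\psi_i\kappa_i=(\omega_i\kappa_i)'$ integrates to zero,

$$(1+q_i)b_i=\langle\psi_i\kappa_iq\rangle_i=-c_i+\big\langle\{\omega_i'(\kappa_i-1)-\alpha\omega_i\kappa_i\}\,q\big\rangle_i.\tag{4.6}$$

By (4.3), the last term is at most $C\delta s_i$ in absolute value. Hence $|b_i+c_i|\le C\delta(s_i+|c_i|)$. Together with (4.4) and (4.5), this gives

$$\Big|\sum_ib_i\Big|\le C\delta S.\tag{4.7}$$

*The fluctuations.* By (4.1), $\omega_i$ and $\psi_i$ are bounded by $C$. By (4.3), $\max\omega_i^2\le\operatorname{var}_i(\widehat g)$. Thus $\sum_i\mathbf E[\psi_i(Z_i)^2\mid\mathcal B]\le C\widehat J\le CS$, and also $\mathbf E[D\mid\mathcal B]\ge cS$. For $0<\theta\le1$, Bernstein's inequality shows that

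$$\Big|\sum_i(\psi_i(Z_i)-b_i)\Big|\le\theta S\quad\text{and}\quad D\ge cS/2$$

outside an event of conditional probability at most $3e^{-c'\theta^2S}$. When both hold, the error is at most $C(\delta+\theta)$. For $\theta>1$ this bound holds because of the projection. Take $\theta^2=y/(c'\widehat J)$. ∎

In particular, for $\mathbf F\in\mathcal F_\beta$ and $\lambda,y\ge1$,

$$\mathbf P\big(|\widehat\gamma_1(\beta,\widehat\delta(\beta,y))-\gamma_1|>C_0\lambda\widehat\delta(\beta,y)\ \big|\ \mathcal B\big)\le3e^{-\lambda^2y},\tag{4.8}$$

the case $\widehat\delta=1$ being trivial.

The next three lemmas use only $|h|\le L$. They hold for every $\beta\in[1/L,L]$, whether or not $\mathbf F\in\mathcal F_\beta$. Define

$$\widetilde J(\beta,\delta):=\min_{g\in\mathcal M(\beta,\delta)}\mathbf E\operatorname{var}_1(g),\qquad K:=10Le^{2L}.$$

**Lemma 4.3.** *We have $\widetilde J(\beta,\delta)\le CJ(\alpha,\beta,\delta)$ for all $\delta>0$. For $\delta\le1$ and $\alpha'\in[1/L,L]$,*

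$$J(\alpha',\beta,\delta)\le C\delta^{-L|\alpha-\alpha'|}\widetilde J(\beta,K\delta).\tag{4.9}$$

*Consequently, for all $\alpha,\alpha'\in[1/L,L]$ and $m>0$,*

$$r_m(\alpha,\beta)\le C\,r_m(\alpha',\beta)^{1-L|\alpha-\alpha'|/2}.\tag{4.10}$$

*Proof.* The first assertion follows from the comparison of densities and from $\mathbf E\operatorname{Var}(g(Z_1)\mid W_1,B_1)\le\mathbf E\operatorname{Var}(g(Z_1)\mid W_1)$.

For (4.9), take $g\in\mathcal M(\beta,K\delta)$. Let $t$ and $e_+$ refer to $(\beta,\delta)$, and put $g_1:=g\vee e_+(0)\in\mathcal M^\circ(\beta,\delta)$. If $W_1$ is not cut, then $\operatorname{Var}_{\alpha'}(g_1\mid W_1)\le C\operatorname{var}_1(g)$.

Suppose that $W_1=[u,v]$ is cut. Let $p_{\alpha'}$ be the mass of $(t,\infty)$ under the density proportional to $e^{-\alpha'z}$ on $W_1$. Centring $g_1$ at $g_1(u\vee t)$ and using (4.1), we get $\operatorname{Var}_{\alpha'}(g_1\mid W_1)\le Cp_{\alpha'}$. If $u<t<v$, then $p_{\alpha'}$ is within constant factors of $e^{-\alpha'(t-u)}\min(1,v-t)$. Otherwise it is $0$ or $1$, whatever $\alpha'$. Hence

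$$p_{\alpha'}\le Ce^{|\alpha-\alpha'|t}p_\alpha\le C\delta^{-L|\alpha-\alpha'|}\,\mathbf P(Z_1>t\mid W_1).$$

If $Z_1>t$, then $B_1\subset[t-2,\infty)$, where $|g-\iota|\le e^{2\beta}/(K\beta)\le1/10$. As $|B_1|\ge1$, this forces $\operatorname{var}_1(g)\ge(12^{-1/2}-1/10)^2$. Integrating over $W_1$ proves (4.9).

For (4.10) we may assume that $r:=r_m(\alpha',\beta)<1$. The two inequalities just proved give $mr^2J(\alpha,\beta,Kr)\ge cr^{L|\alpha-\alpha'|}$. Hence $m\delta^2J(\alpha,\beta,\delta)\ge1$ at $\delta=Cr^{1-L|\alpha-\alpha'|/2}$, for $C$ large. ∎

**Lemma 4.4.** *For all $(\beta,\delta)$ and $y>0$,*

$$\mathbf P\big(\widehat J<n\widetilde J/128\big)\le2e^{-cn\widetilde J},\qquad\mathbf P\big(\widehat J>2n\widetilde J+Cy\big)\le e^{-y}.$$

*Proof.* Let $g^*\in\mathcal M^\circ$ attain $\widetilde J$. The second bound is Bernstein's inequality for $\sum_i\operatorname{var}_i(g^*)\ge\widehat J$.

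For the first, assume $\widetilde J>0$. Convexity gives $\mathbf E\operatorname{cov}_1(g^*,g)\ge\widetilde J$ for all $g\in\mathcal M^\circ$. Consider $m$ observations, put $\mu:=m\widetilde J$, and let

$$\Delta:=\sup_{g\in\mathcal M^\circ}\Big|\sum_{i\le m}\operatorname{cov}_i(g^*,g)-m\mathbf E\operatorname{cov}_1(g^*,g)\Big|.$$

We claim that $\mathbf E\Delta\le C\sqrt\mu$.

Write $g=(\iota\vee t)+\eta$. The first term contributes a single centred sum, whose variance is at most $C\mu$. The second contributes $\int\eta\,d\nu$, where

$$\nu:=\sum_{i\le m}(\nu_i-\mathbf E\nu_i),\qquad\nu_i(dz):=|B_i|^{-1}\big(g^*(z)-\langle g^*\rangle_i\big)\mathbf 1_{B_i}(z)\,dz.$$

Let $z_j:=t+\beta^{-1}\log j$, $I_1:=[0,z_2)$ and $I_j:=[z_j,z_{j+1})$ for $j\ge2$. On $I_j$ we have $|\eta|\le1/(\beta j)$. Since $g$ is monotone, the total variation of $\eta$ on $I_j$ is at most $4/(\beta j)$. Integration by parts gives

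$$\Big|\int\eta\,d\nu\Big|\le\sum_{j\ge1}\frac{5N_j}{\beta j},\qquad N_j:=\sup_z|\nu(I_j\cap[0,z])|.$$

Given the pieces, draw independent points $\zeta_i$ uniformly on $B_i$, and put $a_i:=g^*(\zeta_i)-\langle g^*\rangle_i$. Then $\nu_i(A)=\mathbf E[a_i\mathbf 1_A(\zeta_i)\mid\mathcal B]$. We apply Jensen's inequality, then symmetrization with independent signs $\varepsilon_i$, and then Doob's inequality with the terms ordered according to the $\zeta_i$. This gives

$$\mathbf EN_j^2\le4\,\mathbf E\sup_z\Big|\sum_{i\le m}\varepsilon_ia_i\mathbf 1(\zeta_i\in I_j,\ \zeta_i\le z)\Big|^2\le16\,m\,\mathbf E[a_1^2\mathbf 1(\zeta_1\in I_j)].$$

Hence $\sum_j\mathbf EN_j^2\le16\mu$. Since $\sum j^{-2}<\infty$, the Cauchy–Schwarz inequality proves the claim.

By Markov's inequality there is a constant $\mu_0$ such that, if $\mu\ge\mu_0$, then with probability at least $3/4$ both $\Delta\le\mu/2$ and $\sum_{i\le m}\operatorname{var}_i(g^*)\le8\mu$. On this event, every $g\in\mathcal M^\circ$ satisfies

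$$\sum_{i\le m}\operatorname{var}_i(g)\ge\frac{\big(\sum_{i\le m}\operatorname{cov}_i(g^*,g)\big)^2}{\sum_{i\le m}\operatorname{var}_i(g^*)}\ge\frac\mu{32}.\tag{4.11}$$

Take $m:=\lceil\mu_0/\widetilde J\rceil$, so that $\mu_0\le\mu\le C$. If $n<m$, the assertion is trivial for small $c$. Otherwise form $k:=\lfloor n/m\rfloor\ge n/(2m)$ disjoint blocks of size $m$. By Hoeffding's inequality, (4.11) holds in at least half of them with probability at least $1-e^{-k/8}$. In that case $\widehat J\ge k\mu/64\ge n\widetilde J/128$. Finally, $k\ge cn\widetilde J$. ∎

**Lemma 4.5.** *There is $C_1$ such that, for $\lambda,y\ge1$ and $r:=r_{n/y}(\alpha,\beta)$,*

$$\mathbf P\big(\widehat\delta(\beta,y)>C_1r\big)\le2e^{-\lambda^2y}\ \text{ if }C_1\lambda r<1,\qquad\mathbf P\big(\widehat\delta(\beta,y)<r/(C_1\lambda)\big)\le e^{-\lambda^2y}.$$

*In particular, $\mathbf P(\widehat\delta(\beta,y)>C_1\lambda r)\le2e^{-\lambda^2y}$ in all cases.*

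*Proof.* Take $C_1\ge K$ large. If $C_1\lambda r<1$, then (4.9) gives $n\widetilde J(\beta,C_1r)\ge cy/r^2\ge cC_1^2\lambda^2y$. By Lemma 4.4, outside an event of probability $2e^{-\lambda^2y}$,

$$(C_1r)^2\widehat J(\beta,C_1r)\ge cC_1^2y/128\ge y.$$

Next let $\delta:=r/(C_1\lambda)$. Lemma 4.3 gives $n\widetilde J(\beta,\delta)\le Cy/r^2$. By Lemma 4.4, $\delta^2\widehat J(\beta,\delta)\le Cy/C_1^2<y$ outside an event of probability $e^{-\lambda^2y}$. The last assertion follows because $\widehat\delta\le1$. ∎

**Lemma 4.6.** *Put $\epsilon:=e^{-3L}/3$. Let $\alpha_0\in[1/L,L-1]$, $y\ge1$ and $r:=r_{n/y}(\alpha_0,\beta)$. Let $P_0$ be the law of the sample when $\mathbf F$ is exactly Pareto with exponent $\alpha_0$. There is $\mathbf F\in\mathcal F_\beta$, with a decreasing density and exponent $\alpha_0+\epsilon r$, whose sample law $P$ under the same $G$ satisfies $\operatorname{KL}(P\|P_0)\le y/9$.*

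*Proof.* Let $g\in\mathcal M^\circ(\beta,r)$ attain $J(\alpha_0,\beta,r)$, and put $\theta:=\epsilon r$. Give $\log\mathbf X$ the density proportional to $e^{-\alpha_0z-\theta g(z)}$. This corresponds to $\alpha=\alpha_0+\theta$ and $h=\theta(\iota-g)$, so (1.1) and (1.2) hold.

On a window $W=[u,v]$ put $g_u:=g-g(u)\ge0$. By (4.1) and Jensen's inequality, the conditional mean of $e^{-\theta g_u}$ under $P_0$ is at least $e^{-3L}$. Its conditional variance is at most $\theta^2\operatorname{Var}_{\alpha_0}(g\mid W)$. Bounding the conditional Kullback–Leibler divergence by the $\chi^2$ divergence, we obtain

$$\operatorname{KL}(P\|P_0)\le e^{6L}\epsilon^2nr^2J(\alpha_0,\beta,r)\le y/9.\qquad∎$$

### 4.2. Proof of Theorem 2.1

(i) Take $C=C_0C_1$. If $C_1\lambda r_n\ge1$, there is nothing to prove, since the error is less than $L$. Otherwise combine (4.8) with the first bound of Lemma 4.5, both with $y=1$.

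(ii) Apply Lemma 4.6 with $y=1$. By Pinsker's inequality, $P$ and $P_0$ are at total variation distance at most $1/2$. Their tail indices differ by at least $\epsilon r_n(\alpha_0,\beta)/L^2$. So, under one of the two laws,

$$\mathbf P\big(|T-\gamma_1|\ge\epsilon\,r_n(\alpha_0,\beta)/(2L^2)\big)\ge1/4.\tag{4.12}$$

Since $\epsilon\le1/L$ and $r^{-r}$ is bounded on $(0,1]$, (4.10) gives $r_n(\alpha,\beta)\le Cr_n(\alpha_0,\beta)$ for both laws. ∎

### 4.3. Proof of Corollary 2.2

Suppose that the supremum is a finite number $A$. Define $g:=v$ on each component $(u,v)$ of $O$, and $g:=\iota$ elsewhere. Then $g\in\mathcal M(\beta,\delta_0)$ for $\delta_0:=e^{-\beta A}/A$. Almost every window has its interior in $O$: discard the windows that contain a rational interval which is covered with probability zero. Hence $J(\alpha,\beta,\delta_0)=0$ and $r_n\ge\delta_0\wedge1$ for all $n$. Theorem 2.1(ii) rules out uniform consistency.

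Conversely, suppose that $J(1,\beta,\delta)=0$ for some $\delta$. A minimizer is constant on the interior of almost every window, hence on every component $(u,v)$ of $O$. This forces $v-u\le2e^{-\beta u}/\delta$. An infinite supremum therefore implies $J(1,\beta,\delta)>0$ for all $\delta$. By Lemma 4.3, $\inf_\alpha J(\alpha,\beta,\delta)>0$ for all $\delta$. Thus $\sup_\alpha r_n(\alpha,\beta)\to0$, and Theorem 2.1(i) applies. ∎

### 4.4. Proof of Theorem 2.3

Put $M(\alpha):=\log\{r_n(\alpha,\beta_-)/r_n(\alpha,\beta_+)\}$.

(i) Define the $\mathcal B$-measurable quantities

$$\widehat M:=\log\frac{\widehat\delta(\beta_-,1)}{\widehat\delta(\beta_+,1)},\qquad\widehat y:=2y+2\log(e+\widehat M),\qquad d(b):=\widehat\delta(b,\widehat y).$$

Let $k:=\lfloor\log\{d(\beta_-)/d(\beta_+)\}\rfloor$. By (4.2), $k\le\widehat M+\widehat y/2$. For $0\le j\le k$, put $d_j:=e^{-j}d(\beta_-)$, let $\beta_j$ be the smallest $b\ge\beta_-$ with $d(b)=d_j$, and set $T_j:=\widehat\gamma_1(\beta_j,d_j)$. The estimator is $\widetilde\gamma_1:=T_{\widehat\jmath}$, where

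$$\widehat\jmath:=\max\{j\le k:\ |T_j-T_l|\le2C_0d_l\ \text{ for all }l\le j\}.$$

Let $j^*$ be the largest $j$ with $d_j\ge d(\beta)$. For $j\le j^*$ we have $\beta_j\le\beta$, so $\mathbf F\in\mathcal F_{\beta_j}$. By (4.8), the inequalities $|T_j-\gamma_1|\le C_0d_j$, $j\le j^*$, all hold outside an event of conditional probability at most

$$3(k+1)e^{-\widehat y}\le3(1+\widehat M)e^{-\widehat y/2}\le3e^{-y}.$$

When they hold, $\widehat\jmath\ge j^*$ and $|\widetilde\gamma_1-\gamma_1|\le3C_0d_{j^*}\le3eC_0d(\beta)$.

Apply Lemma 4.5 to $\widehat\delta(\beta_\pm,1)$ with $\lambda=\sqrt y$. Outside an event of probability $3e^{-y}$, we get $\widehat M\le M(\alpha)+\log(C_1^2y)$, and hence $\widehat y\le y':=Cy\Lambda_n(\alpha)$. By Lemma 4.5 and (4.2), outside a further event of probability $2e^{-y}$,

$$d(\beta)\le\widehat\delta(\beta,y')\le C_1r_{n/y'}(\alpha,\beta)\le C\sqrt y\,\rho_n(\alpha,\beta).$$

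(ii) Write $M:=M(\alpha_0)$, $\Lambda:=\Lambda_n(\alpha_0)$ and $\rho(b):=\rho_n(\alpha_0,b)$. We first check that

$$\rho_n(\alpha,b)\le C\rho(b)\quad\text{if }0\le\alpha-\alpha_0\le\rho(b)/L.\tag{4.13}$$

Take logarithms in (4.10), once at $\beta_-$ and once at $\beta_+$ with the two exponents exchanged. Since $\rho(b)\le1\wedge\sqrt\Lambda\,r_n(\alpha_0,\beta_-)$, we find

$$M(\alpha)\le2M+2\rho(b)\log\frac1{r_n(\alpha_0,\beta_-)}+C\le2M+2\sqrt\Lambda+C.$$

Thus $\Lambda_n(\alpha)\le C\Lambda$, and (4.13) follows from (4.2) and (4.10). It therefore suffices to bound the error from below by $c\rho(\beta)$.

Let $M_0$ be a large absolute constant. If $M\le M_0$, then $\rho(\beta_-)\le Cr_n(\alpha_0,\beta_-)$, and (4.12) gives the result.

If $M>M_0$, then (4.2) gives $\log\{\rho(\beta_-)/\rho(\beta_+)\}\ge M-\frac12\log\Lambda\ge M/2$. For $0\le j\le k:=\lfloor M/2\rfloor$, choose $\beta_j$ with $\rho(\beta_j)=e^{-j}\rho(\beta_-)$. Lemma 4.6 with $y=\Lambda$ provides df's in $\mathcal F_{\beta_j}$ with exponents $\alpha^{(j)}=\alpha_0+\epsilon\rho(\beta_j)$, whose sample laws satisfy $\operatorname{KL}(P^{(j)}\|P_0)\le\Lambda/9$. The events

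$$A_j:=\{|T-1/\alpha^{(j)}|<\epsilon\rho(\beta_j)/(4L^2)\}$$

are disjoint. By Fano's inequality,

$$\frac1{k+1}\sum_{j=0}^kP^{(j)}(A_j)\le\frac{\Lambda/9+\log2}{\log(k+1)}\le\frac12.$$

So $P^{(j)}(A_j^c)\ge1/2$ for some $j$. ∎

### 4.5. Proof of Theorem 2.4

We use the notation of Lemma 4.2, with $\widehat J:=\widehat J(\beta,\delta_n)$. Put $v^2:=\sum_i\operatorname{Var}(\psi_i(Z_i)\mid\mathcal B)$. Since $\langle\omega_i\omega_i'\rangle_i=0$, we have $\operatorname{cov}_i(\psi_i,\omega_i')=\operatorname{var}_i(\widehat g)$. Hence $\operatorname{var}_i(\psi_i)\ge\operatorname{var}_i(\widehat g)$, and $c\widehat J\le v^2\le C\widehat J$. The summands are bounded, so the conditional Berry–Esseen inequality shows that $v^{-1}\sum_i(\psi_i(Z_i)-b_i)$ is asymptotically standard normal.

Let $g$ attain $\widehat J(\beta,K\delta_n)$. For $z\ge t-2$ we have $|g(z)-z|\le\tau(z\vee t)/2$. Lemma 4.1 and the Cauchy–Schwarz inequality give

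$$S/2\le\mathcal E(\widehat g,g)\le\big\{\widehat J\cdot\widehat J(\beta,K\delta_n)\big\}^{1/2}.$$

By (4.7), $|\sum_ib_i|/v\le C\delta_n\widehat J(\beta,K\delta_n)^{1/2}\to0$ in probability.

The assumptions imply $\delta_n\to0$. By Lemma 4.2, $\overline\gamma_1$ is consistent, and the projection has no effect with probability tending to one. Hence $D(1/\overline\gamma_1-\alpha)/v$ is asymptotically standard normal.

It remains to estimate $v$. The first equality in (4.6) gives $\sum_ib_i^2\le C\delta_n^2\widehat J$. The conditional variance of $\sum_i\psi_i(Z_i)^2$ is at most $C\widehat J$. Thus $v^{-2}\sum_i\psi_i(Z_i)^2\to1$ in probability. As $\sum_i\omega_i(Z_i)^2\le\widehat J$, this remains true when $\alpha$ is replaced by $1/\overline\gamma_1$ in $\psi_i$. Slutsky's lemma completes the proof. ∎

### 4.6. Proof of Proposition 3.1

Here constants may depend on the scheme and on $\beta$. It suffices to evaluate $J$, and we may take $x:=e^t\asymp\delta^{-1/\beta}$. For $g\in\mathcal M$, put $\widetilde g(w):=g(\log w)$ and $A:=e^{1+2/\beta}$. Then

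$$|\widetilde g(w)-\log w|\le\beta^{-1}(x/w)^\beta,\qquad\text{and so}\qquad\widetilde g(Ax)-\widetilde g(x)\ge1.\tag{4.14}$$

(a) The choice $g=\iota\vee t$ gives $J\le Cx^{-\alpha}\mathbf P(V>x)$. Conversely, if $V\ge2Ax$, both $[x/2,x]$ and $[Ax,2Ax]$ have conditional probability at least $cx^{-\alpha}$. By (4.14), every $g\in\mathcal M$ then has variance at least $cx^{-\alpha}$.

In (b) and (c), the conditional laws are comparable to the uniform laws on $[U,V]$.

(b) The choice $g=\iota\vee t$ gives $J\le C\int_{x-1}^\infty u^{-a-3}du$. Conversely, the variance of $\widetilde g$ on $[u,u+1]$ is at least $c\,d(u)^2$, where $d(u):=\widetilde g(u+2/3)-\widetilde g(u+1/3)$. By (4.14) and monotonicity, $\int_{x-1}^{Ax}d(u)\,du\ge1/3$. Hence $\int_{x-1}^{Ax}d(u)^2du\ge c/x$, and $J\ge cx^{-a-2}$.

(c) If $\beta>1$, put $x_*:=x^{\beta/(\beta-1)}$ and $j_*:=\lfloor cx_*\rfloor$ with $c$ small. If $\beta\le1$, put $j_*:=\infty$. Take $\widetilde g(w)=\log\lfloor w\rfloor$ for $w<j_*$, and $\widetilde g(w)=\log w$ otherwise. For large $x$ this defines $g\in\mathcal M$. The variance of $g\vee e_+(0)$ on the $j$th window vanishes for $j\le x-2$. It is at most $Cj^{-2-s}$ for $j<j_*$, and at most $Cj^{-2}$ for $j\ge j_*$. Summing against $j^{-a-1}$ gives the upper bound.

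Conversely, let $g\in\mathcal M$, and let $m_j$ and $\sigma_j^2$ be the uniform mean and variance of $\widetilde g$ on the $j$th window. If $\beta>1$, the first part of (4.14) gives $\sigma_j\ge c/j$ for $j\ge Cx_*$. Hence $J\ge cx_*^{-a-2}$.

If $s<\infty$, compare $m_j$ and $m_{j+1}$ with the mean of $\widetilde g$ on the overlap of the two windows. This gives $|m_{j+1}-m_j|\le Cj^{s/2}(\sigma_j+\sigma_{j+1})$. Summing over $x-3\le j\le Ax+1$ and using (4.14), we obtain

$$1\le Cx^{s/2}\sum_j\sigma_j\le Cx^{(s+1)/2}\Big(\sum_j\sigma_j^2\Big)^{1/2}.$$

Each of these windows has probability of order $x^{-a-1}$, so $J\ge cx^{-a-2-s}$. ∎

## Concluding note

Under random truncation by intervals, the attainable accuracy for the tail index is governed by the variational quantity $J$, and the sample version of $J$ supplies both the weights and the threshold of a rate-optimal estimator. The results are sharp up to constants, which we have not optimized, and the procedure uses the bound $L$. No simulation study has been carried out. Condition (1.2) enters the upper bounds only through (4.5). Whether the same rate holds under (1.1) alone, for every window law, remains open.
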